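# Local Optimization of Markov Decision Processes with Higher Moment Metrics: Polynomial for Three Cumulants, PLS-Complete with a Kurtosis Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding a locally optimal randomized policy in a finite ergodic Markov decision process (MDP) whose metric is a fixed function of the first $k$ steady-state moments of the reward. Xia (2020) gave a local method for the mean and variance, and proposed extending it to skewness and kurtosis. We show how far an efficient extension can go. For a fixed rational combination of cumulants $c_1\kappa_1+\dots+c_k\kappa_k$ with $c_k\ne0$, an exact local optimum is computable in polynomial time if $k\le3$, or if $k=4$ and $c_4>0$. In every other case the problem is PLS-complete. The standardized mean-variance-skewness-kurtosis metric is also PLS-complete for every positive kurtosis penalty.

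The lower bounds come from a curvature threshold for smooth semialgebraic metrics with nonzero gradient. Let $\lambda_2$ be the second largest eigenvalue of the Hessian along a level set. If $\lambda_2>0$ at one reward distribution, local optimization is PLS-complete. If $\lambda_2<0$ on a fixed compact set containing the attainable moments, it takes polynomial time. The hard MDPs have two actions, $k+1$ fixed reward values, constant mixing time, and transition probabilities written in binary. They remain hard when any error below $1/2$ is allowed in each action probability.

## 1 Introduction

A stationary policy of an ergodic Markov decision process (MDP) determines a steady-state distribution of the reward. Classical theory maximizes its mean, and risk-sensitive models subtract a multiple of its variance. The variance does not distinguish gains from losses and says little about rare events. For this reason, applications such as portfolio selection also use the skewness and the kurtosis (Steenkamp, 2023).

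One line of work concerns the steady-state mean and variance. Filar et al. (1989) and Sobel (1994) treat them by mathematical programming over state-action frequencies. Xia (2020) derives a performance difference formula, a necessary optimality condition, and an algorithm of policy iteration type that seeks a local optimum. That paper closes by proposing an extension to the third and fourth moments. Xia and Ma (2023) find the global mean-variance optimum by a search over a scalar pseudo mean, with an exponential worst-case bound. Brázdil et al. (2013) give NP upper bounds and approximation algorithms for long-run variances. The NP-hardness results of Mannor and Tsitsiklis (2011) concern global questions about the variance of an accumulated reward. None of these results determines the cost of a local optimum with higher moments.

A second line concerns local optimization in general. The class PLS (Johnson et al., 1988) captures discrete local search. Its subclass CLS captures gradient descent, even in two dimensions (Fearnley et al., 2022). Kontogiannis et al. (2026) study second-order stationary points in this framework. Fearnley et al. (2024) prove that finding a Karush–Kuhn–Tucker (KKT) point of a quadratic function on a box is CLS-complete. The closest result to ours is in arXiv:2612.28880 (2026): this remains true with two negative eigenvalues, and exact local minimization is then NP-hard. In those results the objective is part of the input and encodes the hard instance. Here it is one prescribed function of a few moments, so the instance must be encoded in an ergodic MDP.

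In this paper, we show that the tractability of a moment metric is governed by the sign of one eigenvalue $\lambda_2$, apart from a borderline case. If $\lambda_2>0$ at some reward distribution, finding a local optimum is PLS-complete (Theorems 1 and 2). It is then also PLS-hard to find a policy at which the analogue of Xia's algorithm stops. It is CLS-hard to meet the first-order condition of policy gradient methods to an accuracy given in binary. If $\lambda_2<0$ on a fixed compact set containing the attainable moments, an exact local optimum is computable in polynomial time (Theorem 3).

For linear combinations of cumulants, we obtain a complete classification with no bound on the rewards (Theorem 4). For standardized moments, any kurtosis penalty makes the problem PLS-complete. The mean-variance-skewness metric is polynomial when the rewards are bounded and the variance is bounded away from zero (Theorem 5). Hence no algorithm carries out the proposed extension to a kurtosis penalty in polynomial time, unless every PLS problem is solvable in polynomial time.

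Several ingredients are borrowed. Approximating a parabola by repeated halving appears in Yarotsky (2017), and for convex networks in Hundrieser et al. (2026). A similar two-term recursion appears in Allamigeon et al. (2018) and in the MDPs of Kaul and Végh (2026). Taking a maximum over shifted grids to avoid errors in bit extraction follows Fearnley et al. (2024). Our planar drawing of a search problem follows Hubáček and Yogev (2017) and Fearnley et al. (2022), and bracketing search goes back to Kiefer (1953). The main new steps are an exact simulation of Boolean circuits by convex value functions, its transfer to every metric with $\lambda_2>0$, and the confinement of the search to one dimension when $\lambda_2<0$.

Section 2 sets up the problem. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 applies both to skewness, kurtosis and cumulants. Section 6 discusses what remains open.

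## 2 Problem Formulation

An MDP has a finite state space, finite action sets, transition probabilities $p^a(i,j)$ and rewards $r(i,a)$. All data are rational and written in binary. A randomized stationary policy $\theta$ takes action $a$ at state $i$ with probability $\theta_{i,a}$. Deterministic policies are denoted by $d$. We keep the assumption of Xia (2020).

**Assumption 1.** Every deterministic policy induces an irreducible aperiodic chain.

Let $\pi^\theta$ be the stationary distribution and put $x^\theta(i,a)=\pi^\theta(i)\theta_{i,a}$. The map $\theta\mapsto x^\theta$ is a homeomorphism onto the polytope
$$\mathcal X=\Big\{x\ge0:\ \sum_{i,a}x(i,a)=1,\quad \sum_a x(j,a)=\sum_{i,a}x(i,a)p^a(i,j)\ \text{ for all }j\Big\},$$
whose vertices are the points $x^d$ (Puterman, 1994, Section 8.8).

Fix $d$. By irreducibility, a solution of these equations is determined by its coordinates with $a\ne d(i)$. If $d'$ differs from $d$ at one state, exactly one such coordinate of $x^{d'}$ is positive. Hence
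$$\mathcal X\subseteq x^d+\operatorname{cone}\{x^{d'}-x^d:\ d'\text{ differs from }d\text{ at one state}\}.\tag{1}$$

The steady-state moments are $m_j^\theta=\sum_{i,a}x^\theta(i,a)r(i,a)^j$. The vectors $m^\theta=(m_1^\theta,\dots,m_k^\theta)$ form a polytope $\mathcal M\subset\mathbb R^k$. The central moments $\mu_j$ and the cumulants $\kappa_j$ are polynomials in $m$. In particular, $\kappa_1=m_1$, $\kappa_2=\mu_2$, $\kappa_3=\mu_3$ and $\kappa_4=\mu_4-3\mu_2^2$.

**Definition 1.** A *moment metric* is a $C^3$ function $F$ on an open set $\Omega\subseteq\mathbb R^k$ that is semialgebraic over $\mathbb Q$ and has nowhere vanishing gradient. We write $\lambda_2(m)$ for the second largest eigenvalue of the quadratic form $D^2F(m)$ restricted to $\nabla F(m)^\perp$. If $k\le2$, we put $\lambda_2=-\infty$.

The metric is fixed. The input is an MDP satisfying Assumption 1 and $\mathcal M\subset\Omega$.

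**Definition 2.** A policy $\theta$ is a *local optimum* if $F(m^\theta)\ge F(m^{\theta'})$ for all $\theta'$ sufficiently close to $\theta$. It is *$\varepsilon$-critical* if
$$\nabla F(m^\theta)\cdot(m-m^\theta)\le\varepsilon\qquad\text{for all }m\in\mathcal M,$$
and *critical* if this holds with $\varepsilon=0$.

Local optimality here is that of Definition 2 in Xia (2020). Every local optimum is critical, since $\mathcal X$ is convex. A policy is critical exactly when it solves the standard MDP with reward $\sum_j\partial_jF(m^\theta)\,r^j$. For $F=m_1-\beta\mu_2$, the deterministic critical policies are therefore the stopping points of Xia's algorithm.

**Remark 1.** A critical policy need not be a local optimum. Take one state, two actions with rewards $0$ and $1$, and $\beta=1$. Choosing the second action with probability $t$ gives $m_1-\mu_2=t^2$. The policy $t=0$ is critical and is the worst policy. Thus Theorem 4 of Xia (2020) needs a condition on ties, and we keep the two notions separate.

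We reduce from the following two problems.

- **ITER** is PLS-complete (Morioka, 2001). The input is a Boolean circuit $C$ mapping $\{0,\dots,n_0-1\}$ to itself, where $n_0$ is a power of two, $C(i)\ge i$ for all $i$, and $C(0)>0$. The task is to find $i$ with $C(i)>i$ and $C(C(i))=C(i)$.
- **KKT** is CLS-hard (Fearnley et al., 2022, Theorem 5.1). The input gives numbers $\varepsilon_0,L_f>0$ and circuits that evaluate a function $f:[0,1]^2\to\mathbb R$ and its gradient in polynomial time. Both are promised to be $L_f$-Lipschitz. The task is to find a point where $-\nabla f$ is within distance $\varepsilon_0$ of the normal cone of the square.

Throughout, $|\cdot|$ is the Euclidean norm and $\partial V$ is the subdifferential of a convex function $V$.

## 3 Hardness of Local Optimization

We first encode a search problem in a convex function of two variables, using only operations available to a Bellman equation. We then turn this function into an ergodic MDP.

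### 3.1 Max-Sum Circuits

A *max-sum circuit* is a sequence of gates, each computing a function $V_g$ of $y\in\mathbb R^2$. An input gate is a rational affine function. A max gate is the maximum of two earlier gates. A sum gate is a nonnegative rational combination of two earlier gates. All these functions are convex.

A *selection* $\theta$ replaces every max gate by a convex combination of its two arguments. It is *pure* if it keeps one argument at each max gate. Under a selection, gate $g$ computes an affine function $\ell_g^\theta\le V_g$. For each $y$, some pure selection gives equality at $y$ for all gates.

These circuits cannot subtract. We compensate by carrying a multiple of a fine approximation of $|y|^2$ through the computation. For a discrete set $A\subset\mathbb R$ and $h>0$, define
$$q_A(t)=\max_{a\in A}(2at-a^2)=t^2-\operatorname{dist}(t,A)^2,\qquad \mathcal R_h(f_0,f_1)=\Big(\max\{f_0,f_1\},\ \frac{f_0+f_1}2+\frac{h^2}4\Big).$$
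Let $A$ be an arithmetic progression with difference $h$ and at least two terms. Split it into alternate terms $A_0,A_1$, and let $A'$ be the set of midpoints of consecutive terms. Then
$$\mathcal R_h(q_{A_0},q_{A_1})=(q_A,q_{A'}).\tag{2}$$
Indeed, choose consecutive terms $a,a+h$ whose midpoint is nearest to $t$. They are nearest points to $t$ in their respective classes, and
$$\tfrac12(t-a)^2+\tfrac12(t-a-h)^2=(t-a-h/2)^2+h^2/4.$$
The pair $(A,A')$ is again an alternate splitting, with difference $h/2$. So if $A$ has $2^j+1$ terms, $q_A$ is computed from the two endpoints by $O(j)$ gates.

Fix a power of two $N\ge2$, and put $B=[0,N]^2$ and $B^+=[-1,N+1]^2$. For $\eta\in\{1/2,1/4,\dots\}$, put
$$Q(y)=q_{\eta\mathbb Z}(y_1)+q_{\eta\mathbb Z}(y_2).$$
Define $Q_B$ in the same way with $\eta\mathbb Z\cap[0,N]$ in place of $\eta\mathbb Z$. By (2), $O(\log(N/\eta))$ gates compute $Q$ on $B^+$ and $Q_B$ everywhere. The same recursion, started from unevenly spaced points, produces a periodic switch.

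**Lemma 1.** Let $a$ be an integer, let $h\in[1,N]$ be a power of two, and put $I=a+[0,h]+4h\mathbb Z$. There is a function $\chi_{a,h}:\mathbb R\to[0,1]$ that equals $1$ on $I$ and $0$ at distance at least $1$ from $I$, with the following property. On $[-1,N+1]$, the function $2q_{\eta\mathbb Z}+\chi_{a,h}$ is computed by a circuit with $O(\log(N/\eta))$ gates and global Lipschitz constant $O(N)$.

*Proof.* Apply $\mathcal R_h,\mathcal R_{h/2},\dots,\mathcal R_\eta$ to the pair $(q_{a+4h\mathbb Z},\,q_{a+h+4h\mathbb Z})$, and let $P$ be the first component of the result. These operations are pointwise and monotone. The starting pair is at most $(q_{a+2h\mathbb Z},\,q_{a+h+2h\mathbb Z})$, so (2) gives $P\le q_{\eta\mathbb Z}$.

Suppose that $t$ is within distance $h$ of a component $I_0=[a',a'+h]$ of $I$. At $t$, the starting pair equals $(q_{\{a'\}},q_{\{a'+h\}})$. Hence $P(t)=q_{I_0\cap\eta\mathbb Z}(t)$ by (2).

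Otherwise both starting values are at most $t^2-h^2$. The added constants total at most $h^2/3$, so $P(t)\le t^2-2h^2/3$.

Thus $P=q_{\eta\mathbb Z}$ on $I$, and $P(t)\le t^2-2/3$ at distance at least $1$ from $I$. Since $q_{\eta\mathbb Z}(t)\ge t^2-1/16$, the function
$$\chi_{a,h}=\max\{0,\ 1-2(q_{\eta\mathbb Z}-P)\}$$
has the required values. Moreover, $2q_{\eta\mathbb Z}+\chi_{a,h}=\max\{2q_{\eta\mathbb Z},\,2P+1\}$.

On $[-1,N+1]$, each infinite progression can be replaced by a finite one with $2^j+1$ terms of size $O(N)$. Maxima and averages do not increase the Lipschitz constant. ∎

A *local family* is a Boolean circuit that, for each $z\in\{-1,\dots,N\}^2$, lists $J$ affine functions $\ell_{z,1},\dots,\ell_{z,J}$. Their coefficients are given in signed fixed-point binary. We require that $G=\max_{z,j}\ell_{z,j}$ equals $\max_j\ell_{z,j}$ on each square $z+[0,1]^2$. A member $\ell$ of the family is *active* at $y$ if $\ell(y)=G(y)$.

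The function $G$ may have exponentially many pieces. The next lemma represents it exactly, up to a multiple of $Q$ that does not depend on $\eta$.

**Lemma 2.** From a local family one can compute, in polynomial time, positive integers $K,L$ with the following property. For every $\eta$, one can construct, in time polynomial in the input size and $\log(1/\eta)$, a max-sum circuit with $16J$ distinguished $L$-Lipschitz gates $V_e$ such that:

(a) $\max_eV_e=KQ+G$ on $B^+$.

(b) If $V_e$ attains this maximum at an interior point $y$ of $B^+$, then $V_e\le KQ+\ell$ near $y$ for some member $\ell$ active at $y$.

*Proof.* Say that a function $f$ is *realized with load* $K_0$ if some gate equals $K_0Q+f$ on $B^+$. Affine functions have load $0$. By Lemma 1, $\chi_{a,h}(y_1)$ has load $2$, after adding $2q_{\eta\mathbb Z}(y_2)$, and likewise for $y_2$.

Nonnegative combinations of realized functions are realized. So are maxima, because loads can be equalized by adding a multiple of $Q$. The sequence of such operations below has polynomial length and does not depend on $\eta$. Hence the loads and Lipschitz bounds have polynomially many bits and do not depend on $\eta$.

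Fix $e=(o,j)$ with $o\in\{-1,0,1,2\}^2$ and $j\le J$. For $z=o+4u$ with $u\in\mathbb Z^2$, call $z+(-1,2)^2$ the *window* of $z$. These windows are disjoint.

*Reading the bits.* Let $0\le i<\log_2N$ and $h=2^{i+1}$. On a window, bit $i$ of $u_1\bmod N$ is $0$ or $1$ according as $y_1$ lies in
$$o_1-1+[0,2h-1]+4h\mathbb Z\qquad\text{or}\qquad o_1-1+[2h,4h-1]+4h\mathbb Z.$$
These two sets are at distance $1$. Each is a union of two sets of the form in Lemma 1. So the bit and its complement are each realized by a maximum of two switches, which is correct on every window and lies in $[0,1]$ everywhere. The same holds for $u_2$.

*Evaluating the family.* From these bits, a Boolean circuit forms $o+4(u\bmod N)$, truncates it to $\{-1,\dots,N\}^2$, and outputs the $j$th listed function. This defines a member $\ell_{z,j}$ for every window, agreeing with the given one when $z$ is in range.

Push all negations to the inputs. Replace OR by $\max\{f,f'\}$ and AND by $\max\{f+f'-1,0\}$. Every output bit $b_i$ and its complement $\bar b_i$ are then realized, with values in $[0,1]$ that are correct on every window.

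Write $\ell_{z,j}=\sum_{i=1}^{n_1}b_i\psi_i$, where each $\psi_i$ is a fixed signed power of two times $1$, $y_1$ or $y_2$. Let $H$ bound all $|\psi_i|$ on $B^+$. The function
$$f=\sum_{i=1}^{n_1}\max\{\psi_i+H(b_i-1),\ H(\bar b_i-1)\}$$
equals $\ell_{z,j}$ on the window of $z$. On all of $B^+$ we have $f\le n_1H$ and $G\ge-n_1H$.

*Suppressing errors.* Put
$$f_e=f+(2n_1H+1)\big(\chi_{o_1,1}(y_1)+\chi_{o_2,1}(y_2)-2\big).$$
Outside the windows one of the two switches vanishes, so $f_e<G$. On the window of $z$ we have $f_e\le\ell_{z,j}\le G$, with $f_e=\ell_{z,j}$ on $z+[0,1]^2$. Raise all loads to a common integer $K$, and let $V_e$ be the gate realizing $f_e$. Both (a) and (b) follow. ∎

We now fix
$$K'=2L,\qquad M=K+K'+1,\qquad \frac1{32M}<\eta\le\frac1{16M},\qquad V=\max_eV_e+K'Q_B.\tag{3}$$
This choice of $\eta$ is possible because $K$ and $L$ were fixed first. The next lemma shows that the carried parabola cancels in the relation $2My\in\partial V(y)$.

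**Lemma 3.** Suppose that $s\in\partial V(y)$ and $|s-2My|\le1/8$. Let $\bar y$ be the projection of $y$ onto $B$. Then $|y-\bar y|\le1/4$, and some $v\in\partial G(y)$ satisfies
$$|v-2\bar y-2(K'+1)(y-\bar y)|\le1/4.\tag{4}$$
If $s$ is the slope of a pure selection of $V$ that equals $V$ at $y$, then $v$ can be taken to be the gradient of one member active at $y$.

*Proof.* Write $s=s'+2K'w$, where $s'\in\partial(\max_eV_e)(y)$ and $2w\in\partial Q_B(y)$. Then $|s'|\le L$, $w\in B$ and $|w-\bar y|\le\eta$. Since $(K'/M)w\in B$, we get
$$|y-\bar y|\le\frac{L+1/8}{2M}\le\frac14.$$
So $y$ is interior to $B^+$. Lemma 2(a) gives $s'=2Kw'+v$ with $|w'-y|\le\eta$ and $v\in\partial G(y)$. The vector in (4) equals
$$(s-2My)-2K(w'-y)-2K'(w-\bar y),$$
whose norm is at most $1/8+2M\eta\le1/4$.

A pure selection of $V$ is the sum of a selection of one $V_e$ and a selection of $K'Q_B$. If it equals $V$ at $y$, both parts are tight at $y$ and $V_e$ attains the maximum there. Take $s'$ to be the slope of the first part. Lemma 2(b) gives $s'\in K\partial Q(y)+\nabla\ell$ for an active member $\ell$, and we take $v=\nabla\ell$. ∎

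### 3.2 Construction of the MDP

Suppose that $\lambda_2>0$ at the moment vector of a finitely supported distribution. By Carathéodory's theorem, $k+1$ atoms suffice. The condition is open, so we may fix distinct rational rewards $\rho_0,\dots,\rho_k$ and positive rational probabilities whose moment vector $m^0$ satisfies $\lambda_2(m^0)>0$.

Write $\phi(\rho)=(\rho,\dots,\rho^k)$. The points $\phi(\rho_j)$ span a $k$-dimensional simplex $\Sigma$, and $m^0$ is in its interior.

**Lemma 4.** Given a max-sum circuit with output $V$ and rationals $M\ge1$ and $\xi\in(0,1)$, one can construct in polynomial time an MDP and a rational $\varepsilon>0$ with the following properties. The policies are the selections of the circuit, and $\ell^\theta$ denotes the selected output.

(a) Assumption 1 holds. There are at most two actions per state, and the rewards are $\rho_0,\dots,\rho_k$. The mixing time is bounded by a constant, and $\mathcal M$ lies in a fixed compact subset of $\Omega$.

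(b) If $\theta$ is $\varepsilon$-critical, some $y$ satisfies $|\nabla\ell^\theta-2My|\le\xi$ and $\ell^\theta(y)\ge V(y)-\xi^2$. If $\theta$ is critical, then $\ell^\theta(y)=V(y)$.

(c) If $\theta$ is a local optimum and $d$ uses only actions of positive probability under $\theta$, then $m^d=m^\theta$.

*Proof.* Number the gates $1,\dots,n$ in order, with the zero function as gate $1$ and the output as gate $n$. Identify an affine function $s\cdot y+b$ with $(s,b)\in\mathbb R^3$. Let $\Lambda\ge2$ be at least twice the sum of the coefficients of any sum gate. Compute $R\ge2$ with $|\ell_g^\theta|\le R-1$ for all $g$ and $\theta$. Put
$$\alpha_n=1,\qquad\alpha_g=\frac{\xi}{2nR}\quad(g<n),\qquad c^\theta=\sum_g\alpha_g\ell_g^\theta.$$
Then $|c^\theta-\ell^\theta|\le\xi/2$ and $|c^\theta|\le R$.

*Step 1: a local model of the metric.* Since $\lambda_2(m^0)>0$, there are fixed algebraic vectors $v_0,v_1,v_2$ such that, at $m^0$,
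$$\nabla F\cdot v_0=1,\qquad\nabla F\cdot v_i=0,\qquad D^2F(v_i,v_j)=2\delta_{ij}\qquad(i,j\in\{1,2\}).$$
For a small rational $\tau>0$, take rational vectors $\tilde v_i$ within $\tau^2$ of $v_i$. Define
$$T(s,b)=\tau(s_1\tilde v_1+s_2\tilde v_2)+4M\tau^2b\,\tilde v_0,$$
and define $E$ by
$$\hat F(s,b):=\frac{F(m^0+T(s,b))-F(m^0)}{4M\tau^2}=b+\frac{|s|^2}{4M}+E(s,b).\tag{5}$$
Once $\tau MR$ is below a fixed constant, Taylor's theorem bounds the first and second derivatives of $E$ on the ball of radius $R$ by some $\zeta=O(\tau M^2R^2)$. So $\tau$ can be chosen, with polynomially many bits, such that
$$2\zeta(2M+R)\le\xi/2,\qquad\zeta(1+R^2)<\frac1{2M}.\tag{6}$$

*Step 2: a chain on the gates.* Define a matrix $P_\theta$ as follows. If gate $g$ uses gate $u$ with coefficient $t$, add $t\Lambda^{u-g}$ to entry $(g,u)$. At a max gate, $t$ is the probability of choosing $u$. Each row now sums to at most $1/2$. Add mass in column $1$ to make every row sum equal to $1/2$.

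Put $w_g=\Lambda^{-g}V_g\in\mathbb R^3$ at input gates and $w_g=0$ elsewhere. Since gate $1$ is zero, the vectors $U_g=\Lambda^{-g}\ell_g^\theta$ satisfy $U=w+P_\theta U$.

With the remaining probability $1/2$, the chain restarts from $\nu_0(g)=\alpha_g\Lambda^g/Z$, where $Z=\sum_g\alpha_g\Lambda^g$. Its stationary distribution $\nu$ satisfies $\nu(I-P_\theta)=\nu_0/2$. Hence
$$2Z\sum_g\nu(g)w_g=Z\sum_g\nu_0(g)U_g=c^\theta.\tag{7}$$

*Step 3: the rewards.* Let $\omega$ be half the probability of $\rho_0$ in the distribution defining $m^0$. The point $(m^0-\omega\phi(\rho_0))/(1-\omega)$ is interior to $\Sigma$. Decrease $\tau$, keeping polynomially many bits, until all the points
$$\frac{m^0-\omega\phi(\rho_0)+2Z\,Tw_g}{1-\omega}$$
are interior to $\Sigma$. Let $p_g$ be the distribution on $\rho_0,\dots,\rho_k$ with this moment vector. It is positive and rational.

The MDP has gate states $g$, with reward $\rho_0$, and holding states $(g,j)$, with reward $\rho_j$. Only max gates have two actions. From $g$, draw the next gate $g'$ as in Step 2, draw $j$ independently from $p_g$, and move to $(g',j)$. From $(g',j)$, move to $g'$ with probability $\omega/(1-\omega)$, and otherwise stay.

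A fraction $\omega$ of the time is spent in gate states. By (7),
$$m^\theta=m^0+Tc^\theta.\tag{8}$$
For small $\tau$, these points lie in a fixed closed ball inside $\Omega$. Every policy is irreducible because $\nu_0$ and all $p_g$ are positive. Also $\nu_0(n)\ge1/2$. So from every state the chain is at gate $n$ after exactly three steps, with probability bounded below in terms of $\omega$ alone. This gives aperiodicity and constant mixing time, and proves (a).

*Step 4: critical policies.* Write $c^\theta=(s,b)$. By (5), the gradient of $\hat F$ there is $(1+E_b)(y,1)$, where
$$y=\frac{s/(2M)+E_s}{1+E_b}.$$
By (6), $1+E_b\ge1/2$ and $|2My-s|\le2\zeta(2M+R)\le\xi/2$. In particular, $|\nabla\ell^\theta-2My|\le\xi$ and $|y|\le R$.

The maximum of $c^{\theta'}\cdot(y,1)$ over all policies is $\sum_g\alpha_gV_g(y)$. With $\varepsilon=2M\tau^2\xi^2$, an $\varepsilon$-critical policy therefore satisfies
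$$\sum_g\alpha_g\big(V_g(y)-\ell_g^\theta(y)\big)\le\xi^2.$$
For a critical policy the sum is zero. All terms are nonnegative and $\alpha_n=1$, which proves (b).

*Step 5: local optima.* Under the hypothesis of (c), the support of $x^d$ is contained in that of $x^\theta$. So $x^\theta+t(x^d-x^\theta)\in\mathcal X$ for small $t$ of either sign.

Put $(\Delta s,\Delta b)=c^d-c^\theta$. The first derivative of $\hat F$ in this direction vanishes, so $\Delta b=-y\cdot\Delta s$. The second derivative is nonpositive, and by (5) it is at least
$$\Big(\frac1{2M}-\zeta(1+R^2)\Big)|\Delta s|^2.$$
By (6), $\Delta s=0$, and hence $\Delta b=0$. Now (8) proves (c). ∎

### 3.3 The Lower Bound

Combining the two constructions gives the main lower bound.

**Theorem 1.** Let $F$ be a moment metric with $\lambda_2>0$ at a point of $\Omega$ that is the moment vector of a finitely supported distribution. Then:

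(a) Finding a deterministic critical policy is PLS-hard.

(b) Finding a policy $\theta'$ with $\max_{i,a}|\theta'_{i,a}-\theta_{i,a}|<1/2$ for some local optimum $\theta$ is PLS-hard.

(c) Finding an $\varepsilon$-critical policy, with $\varepsilon$ given in binary, is CLS-hard.

All three statements hold for MDPs that have the properties in Lemma 4(a) and a deterministic globally optimal policy.

*Proof.* In each reduction we define a local family, form $V$ and $M$ by (3), and apply Lemma 4 with $\xi=1/(32M)$. Applying Lemma 4(c) to a global optimum shows that a deterministic global optimum exists. In particular, the problem in (a) has a solution.

*(a)* Take an ITER instance, and call $i$ *live* if $C(i)>i$. Put $D=16n_0$ and $N=Dn_0$. Let $\Gamma$ consist of the integer points on the segments
$$\{Di\}\times[0,Di]\qquad\text{and}\qquad[Di,DC(i)]\times\{Di\},\qquad i\text{ live}.$$
Membership in $\Gamma$ needs at most two evaluations of $C$. For $w\in\{0,\dots,N\}^2$, put
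$$h(w)=\begin{cases}2(w_1+w_2),&w\in\Gamma,\\-2(w_1+w_2),&w\notin\Gamma,\end{cases}\qquad\ell_w(y)=2w\cdot y-|w|^2+h(w).$$

Suppose that none of the grid neighbors of $w$ has a larger value of $h$. The origin belongs to $\Gamma$, and a point outside $\Gamma$ improves by a step toward the origin. So $w\in\Gamma$. A point of $\Gamma$ improves by a step up or to the right within $\Gamma$, unless it is $(DC(i),Di)$ with $i$ live and $C(i)$ not live. Hence $w_2/D$ solves ITER.

Next we check that the functions $\ell_w$ form a local family. Let $y\in z+[0,1]^2\subseteq B^+$, and let $w$ maximize $\ell_w(y)=|y|^2+h(w)-|y-w|^2$. Comparison with the grid point nearest to $y$ gives
$$|y-w|^2\le8N+2\le(D-1)^2.$$
If $w_j$ is not a multiple of $D$, both neighbors of $w$ in coordinate $j$ have height at least $h(w)-2$. Comparison with them gives $|y_j-w_j|\le3/2$. So each $w_j$ either lies in $[z_j-1,z_j+2]$ or is a multiple of $D$ within $D$ of $z_j$. A list of at most $49$ points, computable from $z$, thus contains every maximizer.

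Now let $d$ be a deterministic critical policy. Lemmas 4(b) and 3 give a point $y$ and an active $\ell_w$ with
$$|2(w-\bar y)-2(K'+1)(y-\bar y)|\le1/4.$$
Since $w\in B$, we have $(w-\bar y)\cdot(y-\bar y)\le0$. Expanding the square gives $|w-\bar y|\le1/8$ and $|y-\bar y|\le1/8$. Hence $|w-y|\le1/4$, and $w$ is found by rounding $\nabla\ell^d/(2M)$.

For each grid neighbor $w'$, activity of $\ell_w$ gives
$$h(w')-h(w)\le|y-w'|^2-|y-w|^2\le3/2.$$
The values of $h$ are even, so $h(w')\le h(w)$. Therefore $w$ solves ITER.

*(b)* Use the same MDP. At each state, choose an action having probability at least $1/2$ under $\theta'$. This action has positive probability under $\theta$. By Lemma 4(c), the resulting policy $d$ has $m^d=m^\theta$. Criticality depends only on the moment vector, so $d$ is critical and (a) applies.

*(c)* Take a KKT instance and a power of two $N\ge\max\{2,37L_f/\varepsilon_0\}$. On $B$, put
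$$h(y)=-\frac{N^2}{L_f}f(y/N),\qquad\psi(y)=|y|^2+h(y).$$
The gradient of $h$ is $1$-Lipschitz. So $\psi$ is $1$-strongly convex and has a $3$-Lipschitz gradient. For each integer point $w\in B$, let $\ell_w$ be the tangent plane of $\psi$ at $w$, rounded so that its gradient and its values on $B^+$ change by at most $1$.

Let $\ell_w$ be maximal at $y\in B^+$, and let $w_0$ be the integer point of $B$ nearest to $y$. Then $|y-w_0|\le\sqrt2$. Comparing the two planes gives
$$\tfrac12|w-w_0|^2-3\sqrt2\,|w-w_0|\le2.$$
Hence $|w-w_0|<9$ and $|w-y|<11$. So the planes form a local family. Moreover, every $v\in\partial G(y)$ is within $34$ of $\nabla\psi(\bar y)$.

Let $\theta$ be $\varepsilon$-critical, and let $y_0$ be the point from Lemma 4(b). We use the theorem of Brøndsted and Rockafellar (1965): if an affine minorant $\ell$ of a finite convex function $V$ has $\ell(y_0)\ge V(y_0)-\xi^2$, then some $y$ and $s\in\partial V(y)$ satisfy $|y-y_0|\le\xi$ and $|s-\nabla\ell|\le\xi$.

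For $\ell=\ell^\theta$, this gives $|s-2My|\le(2+2M)\xi\le1/8$. By Lemma 3,
$$|\nabla h(\bar y)-2(K'+1)(y-\bar y)|\le35.$$
The vector $y-\bar y$ belongs to the normal cone of $B$ at $\bar y$.

The computable point $\nabla\ell^\theta/(2M)$ is within $2\xi<1/2$ of $y$. Project it onto $B$ and round it to an integer point $\hat y$. Then $|\hat y-\bar y|<2$, and $\hat y$ lies on every side of $B$ that contains $\bar y$. So $\nabla h(\hat y)$ is within $37$ of the normal cone at $\hat y$. Thus $\hat y/N$ solves the KKT instance. ∎

**Remark 2.** The constant $1/2$ in (b) is best possible, since the uniform policy on two actions is within $1/2$ of every policy. Part (a) also covers local optima in the mixed policy space of Xia (2020, Definition 1). Mixing two policies that differ at one state moves along an edge of $\mathcal X$, so such an optimum is critical by (1).

## 4 Optimization Algorithm

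A local optimum may be randomized and irrational. We represent it by a *tuple* $\mathbf d=(d_0,\dots,d_k)$ of deterministic policies, together with algebraic weights on the points $x^{d_j}$. Write $S(\mathbf d)$ for the convex hull of the vectors $m^{d_j}$. By Carathéodory's theorem, these sets cover $\mathcal M$.

We use standard facts of real algebra (Basu et al., 2006). Fix a first-order formula over the reals with rational coefficients, and substitute rational parameters of total length $b$. One can decide whether the resulting set is empty, and compute an algebraic point in it, in time polynomial in $b$. If the set lies on the line, its boundary points are roots of integer polynomials of bounded degree with $O(b)$-bit coefficients. Two distinct such roots differ by at least $2^{-O(b)}$, even for different parameters. We call this last fact *root separation*.

We first show that the lower bound of Theorem 1 identifies the right complexity class.

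**Theorem 2.** For every moment metric, finding a local optimum is in PLS. Under the hypothesis of Theorem 1, it is PLS-complete.

*Proof.* Give each tuple the value $\max_{S(\mathbf d)}F$. By root separation, scaling and rounding turn these values into integers of polynomial length with the same order. Let $W$ be the set of deterministic policies that differ from some $d_j$ in at most one state. The neighbors of $\mathbf d$ are all tuples drawn from $W$. There are polynomially many, since $k$ is fixed.

Suppose that no neighbor is better. Let $x^*=\sum_jt_jx^{d_j}$ attain the value of $\mathbf d$, with $t_0>0$, say. By Carathéodory's theorem, $x^*$ maximizes the metric on $\operatorname{conv}\{x^d:d\in W\}$.

Apply (1) at $d_0$ to each vertex of $\mathcal X$. Since $t_0>0$, this convex hull contains $x^*+t(\mathcal X-x^*)$ for some $t>0$. The latter set is a neighborhood of $x^*$ in the polytope $\mathcal X$. So $x^*$ gives a local optimum. Hardness follows from Theorem 1(b). ∎

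Next we consider functions that are concave on parallel slices. Let $U$ be a fixed closed rational cube, and let $\Psi$ be a fixed $C^1$ function near $U$ that is semialgebraic over $\mathbb Q$. We also allow $U=\mathbb R^k$ when $\Psi$ is a polynomial. Suppose that, for a fixed rational vector $u\ne0$, the function $\Psi$ is concave on each slice $\{m\in U:u\cdot m=y\}$. Put
$$\Phi(y)=\max\{\Psi(m):m\in\mathcal M\cap U,\ u\cdot m=y\},$$
with $\max\emptyset=-\infty$. Define $\Phi_{\mathbf d}$ in the same way with $S(\mathbf d)$ in place of $\mathcal M$. A tuple is *optimal at* $y$ if $\Phi_{\mathbf d}(y)=\Phi(y)$.

A *breakpoint* is a boundary point of $\{y:\Phi_{\mathbf d}(y)\ge\Phi_{\mathbf d'}(y)\}$ for some pair of tuples. Root separation gives a rational $\Delta>0$ of polynomial length such that distinct breakpoints differ by at least $\Delta$.

**Algorithm 1.** The input consists of rationals $y_-<y_+$ and a point $m\in\mathcal M\cap U$ with
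$$y_-<u\cdot m<y_+,\qquad\Psi(m)\ge\max\{\Phi(y_-),\Phi(y_+)\}.\tag{9}$$

1. While $y_+-y_-\ge\Delta$:
   - Evaluate $\Phi$ at the three interior quarter points of $[y_-,y_+]$.
   - If the largest value exceeds $\Psi(m)$, replace $m$ by a point attaining it.
   - Replace the interval by one of half the length, centered at the interior quarter point nearest to $u\cdot m$.
2. Intersect the interval with $\{\Phi>-\infty\}$. Find optimal tuples $\mathbf d,\mathbf d'$ at the two endpoints of the intersection.
3. Maximize $\Psi$ over the points $m'\in(S(\mathbf d)\cup S(\mathbf d'))\cap U$ with $y_-\le u\cdot m'\le y_+$. Replace $m$ by a maximizer if it is strictly better. Return $m$.

**Lemma 5.** For rational $y$ with $\Phi(y)>-\infty$, an optimal tuple and an exact maximizer are computable in polynomial time. Algorithm 1 runs in polynomial time and returns a local maximizer of $\Psi$ on $\mathcal M\cap U$. The output lies in the initial open slab and is no worse than the initial point.

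*Proof.* At a fixed $y$, we maximize a concave function over a rational polytope of frequencies. The ellipsoid method, run in the affine hull of this polytope, finds a rational feasible point within $2^{-b}$ of optimal in time polynomial in the input size and $b$. That point can be decomposed into vertices of $\mathcal X$ in polynomial time (Grötschel et al., 1988).

Carathéodory reduction in $\mathbb R^k$ then gives a tuple with $\Phi_{\mathbf d}(y)\ge\Phi(y)-2^{-b}$. The value $\Phi(y)$ is itself attained by some tuple. For a suitable polynomial $b$, root separation therefore forces $\Phi_{\mathbf d}(y)=\Phi(y)$. Real algebra gives an exact maximizer.

Each pass of Step 1 preserves (9), and the intervals are nested. There are polynomially many passes. The interval $[y',y'']$ in Step 2 is found by linear programming and contains at most one breakpoint.

If it contains none, $\mathbf d$ is optimal throughout. If it contains a breakpoint $y^*$, then $\mathbf d$ is optimal on $[y',y^*)$ and $\mathbf d'$ is optimal on $(y^*,y'']$. The function $\Phi_{\mathbf d}$ is upper semicontinuous by compactness. The function $\Phi$ is continuous on its domain, since a maximizer can be moved along a segment to any nearby nonempty slice. Hence $\mathbf d$ is also optimal at $y^*$.

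So Step 3 finds the maximum of $\Psi$ on the whole final slab of $\mathcal M\cap U$. By (9), the returned point is strictly between the two bounding hyperplanes. It is therefore a local maximizer. ∎

When $\lambda_2<0$, suitable slices exist only locally, and their direction may change from place to place. A search could conceivably pass between such regions exponentially often. The next proof prevents this by starting from a point at least as good as every point of a fixed finite collection of slices.

**Theorem 3.** Let $F$ be a moment metric, and let $\mathcal Z\subset\Omega$ be a fixed compact set on which $\lambda_2<0$. For MDPs with $\mathcal M\subseteq\mathcal Z$, an exact local optimum is computable in polynomial time.

*Proof.* Fix a point of $\mathcal Z$. Since $\lambda_2<0$, there is a vector $u\ne0$ such that $D^2F$ is negative definite on $u^\perp\cap\nabla F^\perp$. Hence
$$D^2F-A\,\nabla F\nabla F^{\mathsf T}-A\,uu^{\mathsf T}$$
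is negative definite there for a large integer $A$. We may perturb $u$ to be rational.

Choose a rational $c$ close to the value of $F$ at this point, and put $\Psi=F-\frac A2(F-c)^2$. On a small rational cube $U$ around the point, $\Psi$ is a function of $F$ with derivative in $[1/2,3/2]$. Also, for some $\alpha>0$,
$$D^2\Psi(w,w)\le A(u\cdot w)^2-\alpha|w|^2\qquad\text{on }U.\tag{10}$$
In particular, Lemma 5 applies to $(U,\Psi,u)$.

Let $F^*=\max_{\mathcal M}F$. Suppose that $m',m''\in\mathcal M\cap U$ both have metric at least $F^*-\epsilon$. Their midpoint is feasible, so its $\Psi$-value exceeds the average of theirs by at most $3\epsilon/2$. Integrating (10) along the segment gives
$$\alpha|m'-m''|^2\le A\big(u\cdot(m'-m'')\big)^2+12\epsilon.\tag{11}$$

By compactness, there are finitely many such cubes and a radius $\rho>0$ such that the $\rho$-ball about any point of $\mathcal Z$ lies in one of them. Fix positive rationals $h,\epsilon$ with $4Ah^2+12\epsilon<\alpha\rho^2$ for every cube. None of these choices depends on the MDP.

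The algorithm computes two finite lists of points. For the first, cover $\mathcal Z$ by fixed rational cubes on which $F$ varies by at most $\epsilon$. Linear programming finds a point of $\mathcal M$ in each cube that meets $\mathcal M$. For the second, take every chosen triple $(U,\Psi,u)$ and maximize exactly over each nonempty slice of $\mathcal M\cap U$ with $u\cdot m\in h\mathbb Z$. Both lists have constant length.

Let $m'$ be the best point in the two lists. Then $F(m')\ge F^*-\epsilon$. Choose a cube $U$ containing the $\rho$-ball about $m'$. Choose $y_-,y_+\in h\mathbb Z$ with $y_-<u\cdot m'<y_+$ and $y_+-y_-\le2h$. The second list guarantees (9).

Algorithm 1 returns a local maximizer $m''$ on $\mathcal M\cap U$, with $F(m'')\ge F(m')$ and $|u\cdot(m'-m'')|\le2h$. By (11), $|m'-m''|<\rho$. So $m''$ is interior to $U$ and is a local maximizer of $F$ on $\mathcal M$. Any policy with these moments is a local optimum. ∎

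## 5 Skewness, Kurtosis and Higher Cumulants

We now apply the results to the usual higher moment metrics. All weights below are fixed rationals. The sign of $\lambda_2$ is unchanged by an affine change of the moment coordinates.

### 5.1 Combined Metrics of Cumulants

**Theorem 4.** Let $F=c_1\kappa_1+\dots+c_k\kappa_k$ with $c_k\ne0$. If $k\le3$, or if $k=4$ and $c_4>0$, an exact local optimum is computable in polynomial time. In every other case the problem is PLS-complete, and all conclusions of Theorem 1 hold.

*Proof.* When $m_1$ is fixed, every central moment is affine in $m$. So $\kappa_1,\kappa_2,\kappa_3$ are affine and $\kappa_4=\mu_4-3\mu_2^2$ is concave on each slice $m_1=y$. In the first two cases, Lemma 5 thus applies with $U=\mathbb R^k$ and $\Psi=F$. Start from any deterministic policy, with $y_-$ below all rewards and $y_+$ above them.

For the remaining cases, we compute $\lambda_2$ at $m=0$, the moment vector of a point mass. The formal identity $\sum_j\kappa_jt^j/j!=\log(1+\sum_jm_jt^j/j!)$ gives
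$$\kappa_j=m_j-\frac12\sum_{i=1}^{j-1}\binom ji m_im_{j-i}+O(|m|^3).$$
Since $\partial_kF=c_k\ne0$, the variables $m_1,\dots,m_{k-1}$ are coordinates on $\nabla F(0)^\perp$. In these coordinates the restricted Hessian is
$$H_{il}=\begin{cases}-c_{i+l}\binom{i+l}{i},&i+l\le k,\\0,&i+l>k.\end{cases}$$
Its antidiagonal entries are nonzero. Scaling the entries with $i+l<k$ continuously to zero leaves the determinant unchanged, and so preserves the signature.

The antidiagonal matrix has one positive eigenvalue for each pair $i<k-i$. It has one more if $k$ is even and $c_k<0$. There are thus at least two positive eigenvalues when $k\ge5$, or when $k=4$ and $c_4<0$. Theorems 1 and 2 apply. ∎

**Remark 3.** The first part of the proof also gives polynomial time for every fixed linear combination of the mean and the central moments. Penalizing $\mu_4$ is therefore tractable, while penalizing $\mu_4-3\mu_2^2$ is PLS-complete.

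**Remark 4.** For rational $\alpha>0$, the steady-state certainty equivalent $-\alpha^{-1}\log\mathbb E e^{-\alpha r}$ has the expansion $\sum_j(-\alpha)^{j-1}\kappa_j/j!$. Maximizing the certainty equivalent itself is a standard MDP with reward $-e^{-\alpha r}$. By Theorem 4, local optimization of every truncation of order at least four is PLS-complete.

### 5.2 Standardized Skewness and Kurtosis

On $\Omega=\{\mu_2>0\}$, consider
$$F=m_1-\beta\mu_2+\gamma\frac{\mu_3}{\mu_2^{3/2}}-\delta\frac{\mu_4}{\mu_2^2},\qquad\beta>0,\quad\delta\ge0.\tag{12}$$
Even when $\delta=0$, this metric need not be concave at a fixed mean. We therefore use Theorem 3.

**Theorem 5.** (a) Let $\delta=0$ and fix $R\ge1$. An exact local optimum of (12) is computable in polynomial time for MDPs in which $|r|\le R$ and every policy has variance at least $1/R$.

(b) Let $\delta>0$. Finding a local optimum of (12) is PLS-complete, and all conclusions of Theorem 1 hold. This is true within the class of MDPs in (a), for a suitable fixed $R$.

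*Proof.* Suppose that a level set of $F$ is the graph of a function $H$, with $t$ as the dependent coordinate. Differentiating twice shows that the restricted Hessian of $F$ is
$$-(\partial F/\partial t)\,D^2H.\tag{13}$$

*(a)* The case $\gamma=0$ is in Theorem 4, so let $\gamma\ne0$ and $k=3$. Translating the rewards changes the moments affinely and adds a constant to $F$. It therefore suffices to examine points with $m_1=0$.

Put $v=m_2-m_1^2$. The level set $F=c$ is the graph
$$\gamma m_3=H(m_1,m_2):=\gamma(3m_1m_2-2m_1^3)-m_1v^{3/2}+\psi(v),\qquad\psi(v)=cv^{3/2}+\beta v^{5/2}.$$
At $m_1=0$ we have $H_{11}=-2\psi'(v)$ and $H_{22}=\psi''(v)$. Hence
$$H_{11}+4vH_{22}=10\beta v^{3/2}>0.$$
So $D^2H$ has a positive direction. The metric increases with $\gamma m_3$, so by (13) the restricted Hessian has a negative direction. Its domain is two-dimensional, and thus $\lambda_2<0$ throughout $\Omega$. Apply Theorem 3 to
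$$\mathcal Z=\{m:\ |m_j|\le R^j\text{ for }j\le3,\ \ \mu_2\ge1/R\}.$$

*(b)* First consider $F_0=\gamma\mu_3\mu_2^{-3/2}-\delta\mu_4\mu_2^{-2}$ at $m=(0,1,0,3)$. These are the moments of the distribution with masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$. With $g=\gamma/\delta$, the level set through this point is
$$\mu_4=3\mu_2^2+g\,\mu_2^{1/2}\mu_3.$$
Write $m_2=1+e$ and solve for $m_4$. Its quadratic part in $(m_1,e,m_3)$ is
$$4m_1m_3-12m_1^2+3e^2+\tfrac12g\,em_3-\tfrac92g\,m_1e=z\big(4m_3-12z-\tfrac32ge\big)+\big(3+\tfrac38g^2\big)e^2,$$
where $z=m_1+ge/8$. This form has two positive eigenvalues and one negative eigenvalue. Since $F_0$ decreases with $m_4$, (13) gives $\lambda_2>0$ for $F_0$.

Now multiply all rewards by a small $s>0$. This is a linear change of the moment coordinates, and it turns (12) into $F_0+sm_1-\beta s^2\mu_2$. For small $s$, the condition $\lambda_2>0$ persists. Theorems 1 and 2 apply. By Lemma 4(a), the hard MDPs have bounded rewards and variance bounded away from zero. ∎

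## 6 Discussion and Conclusion

Local optimization of the steady-state mean and variance extends in polynomial time to the third cumulant and to central moments of any fixed order. Under fixed bounds on the rewards and the variance, it also extends to the standardized skewness. It becomes PLS-complete once the fourth cumulant or the standardized kurtosis is penalized. The obstruction is a second direction of convexity along a level set of the metric. It is present in rapidly mixing MDPs with five reward values and a deterministic optimal policy.

The lower bounds concern the location of a local optimum, and first-order conditions at high accuracy. They use exponentially small transition probabilities and differences in performance. They do not rule out good approximations of the optimal value. On a fixed compact set of moments, the grid of linear programs in the proof of Theorem 3 finds a policy within $\epsilon$ of the global optimum in time polynomial in the input size and $1/\epsilon$.

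Three questions remain open. The first is the general borderline case, in which $\lambda_2\le0$ with equality somewhere. The second is whether the bounds on rewards and variance in Theorem 5(a) can be removed. The third is whether hardness persists when every state has inverse-polynomial stationary probability under every policy.
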